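# An Asymptotically Exact Single-Letter Reliability Formula for Slowly Varying MIMO Gauss-Markov Rayleigh Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With channel state information at the receiver only (CSIR) and an average power constraint on each codeword, the capacity $C$ of a multiple-input multiple-output (MIMO) first-order Gauss-Markov Rayleigh fading channel does not depend on the memory factor $\alpha\in[0,1)$. We strengthen this coding theorem by studying the best exponential decay rate of the error probability. A single-letter eigenvalue formula is shown to give this exponent at every rate $0<R<C$, within a factor $1+c\sqrt{1-\alpha}$. The constant $c$ depends only on the antenna numbers, the spatial covariance and the signal-to-noise ratio (SNR). For fixed values of these parameters, the formula is therefore asymptotically exact as $\alpha\to1$, uniformly in the rate, including rates below the critical rate. For each fixed $\alpha$, we also determine the exponent exactly, in multi-letter form, on an interval $[R_0,C)$ with $R_0<C$ and $R_0\le c\sqrt{1-\alpha}$.

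## I. Introduction

A wireless link that must be both reliable and fast is poorly described by its capacity alone. One also needs to know how quickly the error probability falls with the block-length. On a mobile channel, this depends on how long the fades last.

The Gauss-Markov process is a standard model for this time variation. Ezzine, Wiese, Deppe and Boche [1] proved that the MIMO Gauss-Markov Rayleigh fading channel with CSIR has the same capacity as the channel with independent fades [2]. Their direct proof gives an error probability of order $1/n$, and their converse is a weak one. At a fixed error probability, second-order refinements are due to Polyanskiy and Verdú [3] for scalar stationary fading. Collins and Polyanskiy [4] treat isotropic MIMO block fading, with a peak constraint in the converse.

Our subject is the reliability function, that is, the optimal error exponent. Gallager [5, Sec. 5.9] expressed a random coding exponent through a largest eigenvalue for finite-state channels whose state is known to the receiver. Random coding exponents are also available for time-correlated fading [6] and for MIMO block fading [7]. Converses that match above a critical rate are known for memoryless channels [8]–[10]. For fading channels, matching bounds have been obtained for independent blocks at low SNR [11], and for a fixed number of blocks when the number of antennas grows [12], [13]. The closest of these works is that of Xu and Zhao [13], who allow correlated blocks and have one transmit antenna and a growing receive array. We know of no matching converse for a fixed array with Gauss-Markov fading. Moreover, at low positive rates the reliability function is unknown even for most memoryless channels. Very noisy channels and the infinite-bandwidth Gaussian channel are classical exceptions [5].

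The main contribution of this paper is a converse for the channel of [1] that holds at all rates below capacity. It shows that, at any fixed SNR and spatial covariance, no code improves on the Gaussian random coding exponent by more than a factor $1+c\sqrt{1-\alpha}$. Low rates become tractable because errors at those rates occur during long deep fades, in which the channel is very noisy whatever its nominal SNR.

We use several classical tools: Haroutunian's test channels [9], the list-decoding argument of Shannon, Gallager and Berlekamp [8], and the tilting of a Markov chain by a principal eigenfunction, familiar from Donsker-Varadhan theory [14]. The new steps are a converse built on the eigenfunction of the random coding bound itself, and estimates on that eigenfunction which are uniform in the rate and the memory.

*Paper Outline:* Section II contains the model, the definitions and the results. Section III proves the single-letter theorem, using an auxiliary lemma that is proved in Section IV. Section V evaluates the exponent for slow fading, and Section VI proves the exact result for fixed memory. Section VII concludes. The Appendix contains the remaining lemmas.

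*Notation:* Logarithms are natural. For a measure $\nu$, we write $\nu(\varphi)=\int\varphi\,d\nu$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm. The set $\mathcal Q$ consists of the positive semi-definite $N_T\times N_T$ matrices of trace at most $P$. The measure $\gamma$ is $\mathcal N_{\mathbb C}(0,\mathbf I_d)$, and $\chi(u)=\|u\|^2$. The constants $c,c_1,c_2,\dots$ are positive and depend only on $N_T,N_R,\mathbf K,P,\sigma^2$. In particular, they do not depend on $\alpha$ or on the rate. The value of $c$ may change from line to line.

## II. Channel Model, Definitions and Results

### A. Channel Model

As in [1], the input $t_i\in\mathbb C^{N_T}$ and the output $z_i\in\mathbb C^{N_R}$ are related by
$$z_i=\mathbf G_it_i+\xi_i,\qquad \mathbf G_i=\sqrt\alpha\,\mathbf G_{i-1}+\sqrt{1-\alpha}\,\mathbf W_i,\qquad 0\le\alpha<1 .$$
The vectors $\mathrm{vec}(\mathbf G_1),\mathrm{vec}(\mathbf W_2),\dots$ are i.i.d. $\mathcal N_{\mathbb C}(0,\mathbf K)$, where $\mathbf K\neq0$ may be singular. The noise is i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2\mathbf I)$. The message, the gains and the noise are independent, and only the receiver observes the gains.

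Put $a=\sqrt\alpha$, $\delta=1-\alpha$ and $d=\operatorname{rank}\mathbf K$. Choose $\mathbf A$ with $d$ columns and $\mathbf A\mathbf A^H=\mathbf K/\sigma^2$, and define $\mathbf G(u)$ by $\mathrm{vec}\,\mathbf G(u)=\mathbf Au$. After division by $\sigma$, the channel becomes
$$Z_i=\mathbf G(U_i)t_i+\xi_i,\qquad \xi_i\sim\mathcal N_{\mathbb C}(0,\mathbf I).$$
Here $U_1\sim\gamma$, the law of $U_{i+1}$ given the past is $\mathcal N_{\mathbb C}(aU_i,\delta\mathbf I_d)$, and the receiver knows $U^n$. We work with this form throughout.

For $\mathbf Q\in\mathcal Q$, define
$$\mathbf H_{\mathbf Q}(u)=\mathbf G(u)\mathbf Q\mathbf G(u)^H,\qquad f_{\mathbf Q}=\log\det(\mathbf I+\mathbf H_{\mathbf Q}),\qquad \mathbf M_{\mathbf Q}=\mathbf A^H(\mathbf Q^T\otimes\mathbf I)\mathbf A .$$
Then $f_{\mathbf Q}(u)\le\operatorname{tr}\mathbf H_{\mathbf Q}(u)=u^H\mathbf M_{\mathbf Q}u$. Singular values and the map $x\mapsto\log(1+x^2)$ are 1-Lipschitz, so $f_{\mathbf Q}$ is $L$-Lipschitz with $L=N_R\sqrt P\|\mathbf A\|$. We set
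$$C=\max_{\mathbf Q\in\mathcal Q}\gamma(f_{\mathbf Q}),\qquad \kappa=\max_{\mathbf Q\in\mathcal Q}\operatorname{tr}\mathbf M_{\mathbf Q}^{1/2}.$$
The number $C$ is the capacity formula of [1].

### B. Properties of the Random Gain Sequence

The covariance of $U^n$ is $\Sigma_n\otimes\mathbf I_d$ with $\Sigma_n=(a^{|i-j|})_{i,j}$. The spectral density is $\delta/|1-ae^{\mathrm i\omega}|^2$, so
$$\tfrac\delta4\mathbf I\preceq\Sigma_n\preceq\tfrac4\delta\mathbf I. \tag{1}$$
Let $T\varphi(u)=\mathbb E[\varphi(U_2)\mid U_1=u]$ on $L^2(\gamma)$. By Mehler's formula, $T=\sum_{k\ge0}a^k\Pi_k$, where $\Pi_k$ projects onto the Hermite polynomials of degree $k$. Thus $0\preceq T\preceq1$, and $T$ is Hilbert-Schmidt with a strictly positive kernel.

A *potential* is a continuous function $V:\mathbb C^d\to[0,\infty)$ such that $V/(1+\chi)$ is bounded. For a potential $V$, put
$$S_V=e^{-V/2}Te^{-V/2},\qquad \Lambda(V)=-\log\|S_V\|.$$

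**Lemma 1.** *Let $V$ be a potential.*

1. *The norm $\|S_V\|$ is a simple eigenvalue with a positive unit eigenfunction $\psi$. Moreover,*
$$\mathbb E\,e^{-\sum_{i=1}^nV(U_i)}\le e^{-(n-1)\Lambda(V)},\qquad \Lambda(V)=-\lim_n\tfrac1n\log\mathbb E\,e^{-\sum_{i=1}^nV(U_i)}. \tag{2}$$
*In particular, $\Lambda$ is monotone and $0\le\Lambda(V)\le\gamma(V)$.*

2. *With $h=e^{V/2}\psi$, the density*
$$\frac{d\mathbb P^V}{d\mathbb P}(u^n)=h(u_1)h(u_n)\,e^{(n-1)\Lambda(V)-\sum_iV(u_i)} \tag{3}$$
*defines a stationary Markov chain with marginal $\mu=\psi^2\gamma$. Under this chain, $\operatorname{var}\sum_i\varphi_i(U_i)\le B\sum_i\mu(\varphi_i^2)$, where $B<\infty$ does not depend on $n$ or on the $\varphi_i$.*

3. *If $V$ is $k$-Lipschitz, then $\log\psi^2$ is $(4k/\delta)$-Lipschitz, each moment of $\mu$ is bounded by a nondecreasing function of $k/\delta$, and*
$$\Lambda(V)\ge\gamma(V)-k^2/\delta. \tag{4}$$

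4. *If $V$ is Lipschitz, then for every potential $V'$,*
$$J:=\Lambda(V)-\mu(V)\ \ge\ \Lambda(V')-\mu(V'). \tag{5}$$
*In particular, $J\ge0$.*

*Proof.* Write $r=\|S_V\|$.

1) A compact positive semi-definite operator with a strictly positive kernel has a simple top eigenvalue and a positive eigenfunction [15, Thm. XIII.43]. The expectation in (2) equals $\langle e^{-V/2},S_V^{n-1}e^{-V/2}\rangle$. This lies between $r^{n-1}\langle\psi,e^{-V/2}\rangle^2$ and $r^{n-1}$, which proves (2). Jensen's inequality gives $\Lambda(V)\le\gamma(V)$.

2) The Markov operator $\varphi\mapsto S_V(\psi\varphi)/(r\psi)$ preserves $\mu$, and multiplying its kernels gives (3). On $L^2(\mu)$ it is unitarily equivalent to $S_V/r$. It therefore has norm $\theta<1$ on functions of mean zero, and we may take $B=(1+\theta)/(1-\theta)$.

3) Let
$$h_j(u)=\mathbb E\big[e^{-\sum_{i=2}^{j+1}V(U_i)}\mid U_1=u\big]=\big(e^{V/2}S_V^je^{-V/2}\big)(u).$$
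Driving two starting points with the same innovations shows that $\log h_j$ is $ka/(1-a)$-Lipschitz. A subsequence of $r^{-j}h_j$ converges almost everywhere to a positive multiple of $h$. Hence $\log\psi^2=2\log h-V$ has a version with Lipschitz constant $k(1+a)/(1-a)\le k':=4k/\delta$. Comparing $\psi^2(u)$ with $\psi^2(0)$ gives
$$\mu(\chi^p)\le\gamma(\chi^pe^{k'\|u\|})/\gamma(e^{-k'\|u\|}).$$

An $l$-Lipschitz function $F$ of a real standard Gaussian vector satisfies $\log\mathbb Ee^{\mathbb EF-F}\le l^2/2$ [16, Thm. 5.5]. By (1), the sum $\sum_iV(U_i)$ is such a function with $l^2=2nk^2/\delta$. This gives (4).

4) By (3) with $n=2$ and Jensen's inequality,
$$\|S_{V'}\|\ge\langle\psi,S_{V'}\psi\rangle=r\,\mathbb E^Ve^{-\frac12\sum_{i=1}^2(V'-V)(U_i)}\ge re^{-\mu(V'-V)}.$$
This is (5). The choice $V'=0$ gives $J\ge0$. ∎

**Lemma 2.** *If $\mathbf M\succeq0$ has eigenvalues $k_1,\dots,k_d$, then $\Lambda(u^H\mathbf Mu)=\sum_j\ell(k_j)$, where*
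$$\ell(k)=2\log\frac{\sqrt{(1+a)^2+k\delta}+\sqrt{(1-a)^2+k\delta}}2 .$$
*Furthermore, $0\le\ell(k)\le2\sqrt{k\delta}$ and $|\ell(k)-\sqrt{k\delta}|\le(1+k)\delta$.*

*Proof.* The expectation in (2) equals $\prod_j\det(\mathbf I+k_j\Sigma_n)^{-1}$. By Szegő's limit theorem [17],
$$\frac1n\log\det(\mathbf I+k\Sigma_n)\to\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\frac{k\delta}{|1-ae^{\mathrm i\omega}|^2}\Big)d\omega=\ell(k).$$
Write $\ell(k)=2\log(1+x)$. Bounding the two square roots gives $0\le x\le\sqrt{k\delta}$ and $-\delta\le2x-\sqrt{k\delta}\le k\delta/2$. Now use $2x-x^2\le\ell(k)\le2x$. ∎

### C. Codes and the Reliability Function

**Definition 1.** A code of length $n$ and size $M$ consists of $M$ codewords in $\mathcal B_n=\{t^n:\sum_i\|t_i\|^2\le nP\}$, where $P>0$, and a decoder that observes $(U^n,Z^n)$. The error probability of a message is averaged over the gains and the noise. We write $e(n,R)$ for the infimum of the maximum error probability over all codes with $M\ge e^{nR}$.

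**Definition 2.** The lower and upper reliability functions are
$$E^-(R)=\liminf_n-\tfrac1n\log e(n,R),\qquad E^+(R)=\limsup_n-\tfrac1n\log e(n,R).$$

**Definition 3.** Let $V_{\rho,\mathbf Q}=\rho\log\det\big(\mathbf I+\mathbf H_{\mathbf Q}/(1+\rho)\big)$. The single-letter exponent is
$$E_G(R)=\max_{0\le\rho\le1}[E_0(\rho)-\rho R],\qquad E_0(\rho)=\max_{\mathbf Q\in\mathcal Q}\Lambda(V_{\rho,\mathbf Q}).$$
The maxima exist by Lemma 4 in the Appendix. The formula involves only the top eigenvalue of an operator acting on functions of one gain matrix.

### D. Main Results

**Theorem 1.** *For all $0\le\alpha<1$ and $0<R<C$,*
$$E_G(R)\le E^-(R)\le E^+(R)\le\Big(1+c\min\Big\{\sqrt{1-\alpha},\frac{1-\alpha}R\Big\}\Big)E_G(R), \tag{6}$$
*and*
$$E_G(R)\ge\frac{\delta(C-R)^2}{4(L^2+\delta C)}>0. \tag{7}$$
*For $R>C$, $e(n,R)\to1$.*

**Remark 1.** Theorem 1 contains the capacity theorem of [1]. Its main content is the last inequality in (6). A version of this converse with no unspecified constant is given in (11). We do not claim that $E_G$ is exact for a fixed $\alpha$.

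The next theorem evaluates the exponent for slow fading. For $s\ge0$, let
$$\lambda(s,\mathbf Q)=\inf\Big\{\tfrac14\gamma(\|\nabla\varphi\|^2)+s\gamma(f_{\mathbf Q}\varphi^2):\ \varphi\in C_c^\infty(\mathbb R^{2d}),\ \gamma(\varphi^2)=1\Big\}.$$
This is the ground state energy of a Schrödinger operator on $\mathbb C^d=\mathbb R^{2d}$.

**Theorem 2.** *For all $0\le\alpha<1$ and $0<R<C$,*
$$\Big|E^\pm(R)-\max_{0\le\rho\le1}\Big[\kappa\sqrt{\tfrac{(1-\alpha)\rho}{1+\rho}}-\rho R\Big]\Big|\le c(1-\alpha). \tag{8}$$
*For each fixed $0<R<C$,*
$$\lim_{\alpha\to1}\frac{E^\pm(R)}{1-\alpha}=\sup_{s\ge0,\ \mathbf Q\in\mathcal Q}[\lambda(s,\mathbf Q)-sR]\in(0,\infty). \tag{9}$$

**Remark 2.** For $R\le\kappa\sqrt{\delta/32}$, the maximum in (8) equals $\kappa\sqrt{\delta/2}-R$. If $\mathbf K=\mathbf I$, then $\kappa=N_R\sqrt{N_TP/\sigma^2}$. So the memory, which leaves the capacity unchanged, reduces the exponent to order $\sqrt{1-\alpha}$ near rate zero and to order $1-\alpha$ at a fixed rate.

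For the last result, let $W(z^n|t^n,u^n)$ be the conditional output density. For a law $\pi$ on $\mathcal B_n$ and $\rho\ge0$, put
$$\Phi_\rho(\pi,u^n)=\int\Big(\int W(z^n|t^n,u^n)^{\frac1{1+\rho}}\pi(dt^n)\Big)^{1+\rho}dz^n,\qquad E_{0,n}(\rho)=\sup_\pi\big[-\log\mathbb E\,\Phi_\rho(\pi,U^n)\big].$$

**Theorem 3.** *Fix $0\le\alpha<1$. The limit $\bar E_0(\rho)=\lim_nE_{0,n}(\rho)/n$ exists. The rate $R_0=\bar E_0(1)$ satisfies $R_0<C$ and $R_0\le c\sqrt{1-\alpha}$. For every positive $R\in[R_0,C)$,*
$$E^-(R)=E^+(R)=\sup_{0\le\rho\le1}[\bar E_0(\rho)-\rho R].$$

### E. Auxiliary Result

The following lemma provides the uniformity in Theorem 1. It is proved in Section IV.

**Lemma 3.** *Let $0\le\alpha<1$ and $0<\rho\le1$, and let $\mathbf Q$ attain $E_0(\rho)$. Let $\mu$ and $J$ be associated with $V_{\rho,\mathbf Q}$ as in Lemma 1. Then:*

1. $|E_0(\rho)-\kappa\sqrt{\delta\rho/(1+\rho)}|\le c\delta$;
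2. $\mu(\chi^2)\le c\min\{1,\delta/\rho\}$;
3. $\min\{\rho^2/\delta,\sqrt{\rho\delta}\}\le cJ$.

## III. Proof of Theorem 1

From now on, $b=1/(1+\rho)$.

### A. Direct Proof

Gallager's bound [5, Thm. 5.6.1 and Ch. 7] states that, for $0\le\rho\le1$, a code with $M$ independent codewords of law $\pi$ has mean error probability at most $M^\rho\,\mathbb E\Phi_\rho(\pi,U^n)$. Take $M=2\lceil e^{nR}\rceil$ and discard the worse half of a good code. This gives
$$e(n,R)\le8e^{n\rho R}\,\mathbb E\Phi_\rho(\pi,U^n). \tag{10}$$

Let $\pi$ be $\mathcal N_{\mathbb C}(0,\mathbf Q)^{\otimes n}$ conditioned on $\mathcal B_n$. By the central limit theorem, the conditioning event has probability at least $1/3$ for large $n$. For one unconditioned symbol, Gaussian integration gives $\Phi_\rho=\det(\mathbf I+b\mathbf H_{\mathbf Q})^{-\rho}$. Hence
$$\Phi_\rho(\pi,u^n)\le9e^{-\sum_iV_{\rho,\mathbf Q}(u_i)},$$
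and (2) yields $E^-(R)\ge E_G(R)$.

By concavity, $V_{\rho,\mathbf Q}\ge\rho bf_{\mathbf Q}$. Since $V_{\rho,\mathbf Q}$ is $\rho L$-Lipschitz, (4) gives
$$E_0(\rho)\ge\rho C-\rho^2(C+L^2/\delta).$$
The choice $\rho=(C-R)/(2C+2L^2/\delta)$ proves (7).

### B. Converse Proof

Fix $0<R<C$, and let $(\rho,\mathbf Q)$ attain $E_G(R)$. Let $\mathbb P^V,\mu,J$ be associated with $V=V_{\rho,\mathbf Q}$. By (7), $\rho>0$ and $V\not\equiv0$. We will show that
$$E^+(R)\le E_G(R)+\frac{\rho^2P^2}{(1+\rho)^3}\,\mu(\|\mathbf G\|^4). \tag{11}$$

*1) Optimality conditions:* Put $\mathbf F=\mathbf I+b\mathbf H_{\mathbf Q}$ and
$$\phi=\mu(\log\det\mathbf F),\qquad \mathbf B=\mu(\mathbf G^H\mathbf F^{-1}\mathbf G),\qquad s=\operatorname{tr}(\mathbf B\mathbf Q)>0,\qquad \bar s=P\|\mu(\mathbf G^H\mathbf G)\|.$$
By Lemma 4, optimality in $\mathbf Q$ gives $\operatorname{tr}(\mathbf B\mathbf Q')\le s$ for all $\mathbf Q'\in\mathcal Q$. This is also the optimality condition for the concave function $\mathbf Q'\mapsto\mu(f_{b\mathbf Q'})$. Therefore
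$$P\|\mathbf B\|=s,\qquad \phi=\max_{\mathbf Q'\in\mathcal Q}\mu(f_{b\mathbf Q'}). \tag{12}$$
Optimality in $\rho$ gives
$$R\le\phi-\rho b^2s,\quad\text{with equality if }\rho<1. \tag{13}$$
Since $\mu(V)=\rho\phi$, we also have
$$E_G(R)=J+\rho(\phi-R)\ge J. \tag{14}$$

Given $\eta>0$, Lemma 5 lets us replace any code of size at least $e^{nR}$ by one of size at least $e^{n(R-\eta)}$ whose symbols are bounded independently of $n$. The maximum error probability does not increase. All estimates below are uniform over such codes and their codewords.

*2) The case $\rho<1$:* Fix $0<\beta<b$ and put $\eta=(b^2-\beta^2)s/3$. For a codeword $t^n$, let $\mathsf P$ be the true law of $(U^n,Z^n)$. We compare it with two other laws, under both of which $U^n\sim\mathbb P^V$:

- Under $\tilde{\mathsf P}$, $Z_i=\beta\mathbf G(U_i)t_i+\xi_i$.
- Under $\mathsf P_*$, the $Z_i$ are conditionally independent with laws $\mathcal N_{\mathbb C}(0,\mathbf F(U_i))$.

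Under $\tilde{\mathsf P}$,
$$\log\frac{d\tilde{\mathsf P}}{d\mathsf P_*}=\sum_i\big[\log\det\mathbf F(U_i)+Z_i^H\mathbf F(U_i)^{-1}Z_i-\|\xi_i\|^2\big].$$
We have $\mu(\operatorname{tr}(\mathbf F^{-1}-\mathbf I))=-bs$. By (12), the mean of this sum is
$$n\phi+\beta^2\sum_it_i^H\mathbf Bt_i-nbs\le n[\phi+(\beta^2-b)s]. \tag{15}$$
By (13) and the identity $\rho b^2=b-b^2$, the right side equals $n(R-3\eta)$. Next,
$$\log\frac{d\tilde{\mathsf P}}{d\mathsf P}=\log\frac{d\mathbb P^V}{d\mathbb P}+\sum_i\big[\|\xi_i-(1-\beta)\mathbf G(U_i)t_i\|^2-\|\xi_i\|^2\big].$$
By (3), this has mean at most $n[J+(1-\beta)^2\bar s]+O(1)$.

Both log-likelihood ratios have variance $O(n)$. Indeed, their terms have uniformly bounded second moments and are independent given $U^n$, and Lemma 1, part 2, applies to their conditional means.

Apply Lemma 6 with $I=n(R-2\eta)$ and $D=n[J+(1-\beta)^2\bar s+\eta]$. By Chebyshev's inequality, $e(n,R)\ge(1-o(1))e^{-D}$. Letting $\beta\uparrow b$, we obtain
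$$E^+(R)\le J+\rho^2b^2\bar s=E_G(R)+\rho^2b^2(\bar s-s),$$
where the equality uses (13) and (14). Finally, $0\preceq\mathbf I-\mathbf F^{-1}\preceq bP\|\mathbf G\|^2\mathbf I$. Together with (12), this gives $\bar s-s\le bP^2\mu(\|\mathbf G\|^4)$, which proves (11).

*3) The case $\rho=1$:* For $x\ge0$,
$$\log(1+x/2)-\frac x{4+2x}\le\frac x4,$$
because the left side vanishes at zero and has derivative $(1+x)/(2+x)^2\le1/4$. Applying this to the eigenvalues of $\mathbf H_{\mathbf Q}$ in (13) gives $R\le\mu(\operatorname{tr}\mathbf H_{\mathbf Q})/4\le\bar s/4$.

Fix $0<\eta<R$. Under $\mathbb P^V$, the received energy $\sum_i\|\mathbf G(U_i)t_i\|^2$ of each codeword has mean at most $n\bar s$ and variance $O(n)$. Let $\mathcal G$ be the set of sequences $u^n$ with the following two properties:

- At least half of the codewords have received energy at most $n(\bar s+\eta)$.
- The density (3) is at most $e^{n(J+\eta)}$.

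The inequalities of Chebyshev and Markov give $\mathbb P^V(\mathcal G)\to1$. Hence $\mathbb P(\mathcal G)\ge(1-o(1))e^{-n(J+\eta)}$.

For each $u^n\in\mathcal G$, apply Lemma 7 to the codewords of low received energy. The conditional average error probability of the whole code is then at least
$$\tfrac12\exp\big(-n[(\bar s+\eta)/2-(R-\eta)+o(1)]\big).$$
Integrating over $\mathcal G$ and letting $\eta\downarrow0$ gives
$$E^+(R)\le J+\bar s/2-R=E_G(R)+\bar s/2-\phi.$$
In (12), take $\mathbf Q'=Pvv^H$, where $v$ is a unit top eigenvector of $\mu(\mathbf G^H\mathbf G)$. Since $\log(1+x)\ge x-x^2/2$, we get $\phi\ge\bar s/2-P^2\mu(\|\mathbf G\|^4)/8$. This again proves (11).

*4) Size of the gap:* By (11) and Lemma 3, part 2,
$$E^+(R)-E_G(R)\le c\min\{\rho^2,\rho\delta\}. \tag{16}$$
By (14) and Lemma 3, part 3, we have $\rho\delta\le cE_G(R)^2$ if $\rho\ge\delta$, and $\rho^2\le c\delta E_G(R)$ if $\rho<\delta$. So the gap is at most $c(\delta+E_G(R))E_G(R)$.

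Monotonicity of $\Lambda$ and Lemma 2 give, for every $\rho\in[0,1]$,
$$E_0(\rho)\le2\kappa\sqrt{\rho\delta},\qquad\text{and hence}\qquad E_G(R)\le\min\{2\kappa\sqrt\delta,\ \kappa^2\delta/R\}. \tag{17}$$
Since also $\delta\le\min\{\sqrt\delta,C\delta/R\}$, inequality (6) follows.

*5) Rates above capacity:* Let $R>C$. Take $\mathbf Q$ attaining $C$, and put $V=0$ and $b=\beta=1$. Then $\mu=\gamma$, $\phi=C$ and $\tilde{\mathsf P}=\mathsf P$. Condition (12) holds by the optimality of $\mathbf Q$, so the mean in (15) is at most $nC$. With $\eta=(R-C)/3$, $I=n(C+\eta)$ and $D=0$, Lemma 6 gives $e(n,R)\to1$. This completes the proof of Theorem 1. ∎

## IV. Proof of Lemma 3

Put $w=\sqrt{\delta/\rho}$, so that $\delta=\rho w^2$ and $\sqrt{\rho\delta}=\rho w$. The thresholds $w_1,w_2,w_3\in(0,1]$ below depend on the same parameters as $c$. We first prove two claims.

**Claim 1.** *For each $0<m_0\le1$ there are $w_0>0$ and $B_0<\infty$, independent of $\alpha$, $\rho$ and $\mathbf Q$, with the following property. If $\mathbf Q\in\mathcal Q$, $\mathbf M_{\mathbf Q}\succeq m_0\mathbf I$ and $w\le w_0$, then the law $\mu$ associated with $V=V_{\rho,\mathbf Q}$ satisfies $\mu(\chi^2)\le B_0w^2$.*

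*Proof.* We use a discrete form of the localization identity for Schrödinger operators. Let $r=e^{-\Lambda(V)}$ and $g=e^{-V/2}\psi$, so that $Tg=re^Vg$. Write $\chi_i=\chi(U_i)$ and $g_i=g(U_i)$. All moments of $\mu$ are finite, and $T\preceq1$ gives
$$r\mu(\chi^2)-\tfrac12\mathbb E[(\chi_1-\chi_2)^2g_1g_2]=\langle\chi g,T(\chi g)\rangle\le\mu(\chi^2e^{-V}).$$
A Gaussian moment calculation shows that
$$\mathbb E[(\chi_1-\chi_2)^2\mid U_1]=\delta^2(d-\chi_1)^2+2\alpha\delta\chi_1+d\delta^2.$$
Now use $2g_1g_2\le g_1^2+g_2^2$, the symmetry of $(U_1,U_2)$, and $g\le\psi$. We obtain
$$\mu\big(\chi^2(r-e^{-V})\big)\le\tfrac12\delta^2\mu(\chi^2)+\delta\mu(\chi)+d^2\delta^2. \tag{18}$$

Since $V\ge\rho\log(1+m_0\chi/2)$, we have $1-e^{-V}\ge\rho m_0\min\{\chi,1\}/8$. By (17), $1-r\le2\kappa\rho w$. For $w\le1$, dividing (18) by $\rho$ therefore gives
$$\tfrac{m_0}8\,\mu(\chi^2\min\{\chi,1\})\le(2\kappa+1)w\,\mu(\chi^2)+w^2\mu(\chi)+d^2w^3.$$
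Let $w_0=m_0/(16\kappa+16)$. For $y=w/w_0\le1$, the inequality $\chi^2\min\{\chi,1\}\ge y\chi^2-y^3$ holds both when $\chi\ge y$ and when $\chi<y$. Substituting it gives
$$\mu(\chi^2)\le w\mu(\chi)+(w_0^{-3}+d^2)w^2.$$
The claim follows from $2w\mu(\chi)\le w^2+\mu(\chi^2)$. ∎

**Claim 2.** *There are $m_0\in(0,1]$ and $c_1>0$ such that, for $\mathbf Q\in\mathcal Q$, the inequality $\operatorname{tr}\mathbf M_{\mathbf Q}^{1/2}\ge\kappa-c_1$ implies $\mathbf M_{\mathbf Q}\succeq m_0\mathbf I$.*

*Proof.* By compactness, it suffices to show that $\mathbf M_{\mathbf Q}$ is nonsingular whenever $\mathbf Q$ attains $\kappa$. Since $\mathbf A$ is injective, $\mathbf M_{P\mathbf I/N_T}\succeq m_1\mathbf I$ for some $m_1>0$. If $\mathbf M_{\mathbf Q}$ were singular, the covariance $(1-\tau)\mathbf Q+\tau P\mathbf I/N_T$ would achieve at least $\sqrt{1-\tau}\,\kappa+\sqrt{\tau m_1}$. This exceeds $\kappa$ for small $\tau>0$, a contradiction. ∎

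### A. Approximation of $E_0$

For any $\mathbf Q\in\mathcal Q$, let $\hat V=\rho b\,u^H\mathbf M_{\mathbf Q}u$. The bounds $x-x^2/2\le\log(1+x)\le x$ and Lemma 2 give
$$0\le\hat V-V_{\rho,\mathbf Q}\le c\rho\chi^2,\qquad \big|\Lambda(\hat V)-\sqrt{\rho b\delta}\,\operatorname{tr}\mathbf M_{\mathbf Q}^{1/2}\big|\le c\delta. \tag{19}$$
Hence $E_0(\rho)\le\kappa\sqrt{\rho b\delta}+c\delta$.

For the lower bound, take $\mathbf Q$ attaining $\kappa$. By the two claims, there is $w_1$ such that $\mu(\chi^2)\le cw^2$ for $w\le w_1$. Then (5) and (19) give
$$E_0(\rho)\ge\Lambda(\hat V)-c\rho\mu(\chi^2)\ge\kappa\sqrt{\rho b\delta}-c\delta.$$
For $w>w_1$, the lower bound follows from $E_0\ge0$ and $\sqrt{\rho\delta}\le\delta/w_1$. This proves part 1.

### B. Upper Bound for $\mu(\chi^2)$

From now on, $\mathbf Q$ attains $E_0(\rho)$ and $V=V_{\rho,\mathbf Q}$. Part 1 and (19) imply $\operatorname{tr}\mathbf M_{\mathbf Q}^{1/2}\ge\kappa-cw$. By the two claims, there is $w_2$ such that $\mu(\chi^2)\le cw^2$ for $w\le w_2$.

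For $w>w_2$, the Lipschitz constant $\rho L$ of $V$ satisfies $\rho L/\delta\le L/w_2^2$. Lemma 1, part 3, then bounds $\mu(\chi^2)$ by a constant. Since $\min\{1,w^2\}\ge w_2^2$ in this range, part 2 follows.

### C. Lower Bound for $J$

First let $w$ be small. Apply (5) with $V'=\theta^2\rho\chi$, where $0<\theta\le1$. Part 2 gives $\mu(\chi)\le cw$, so Lemma 2 yields
$$J\ge\ell(\theta^2\rho)-c\theta^2\rho w\ge\rho w(\theta-c\theta^2-2w).$$
Fix $\theta$ with $c\theta\le1/2$, and put $w_3=\theta/8$. Then $J\ge\theta\sqrt{\rho\delta}/4$ for $w\le w_3$.

Now let $w>w_3$, so that $\rho/\delta\le w_3^{-2}$. We show first that $\Lambda(V)$ lies below $\gamma(V)$ by a multiple of $\rho^2/\delta$.

If $\mathbf Q_C$ attains $C$ and $0<\theta'\le1/2$, then $V_{\rho,\mathbf Q_C}\ge\theta'\rho f_{\mathbf Q_C}$. By (4),
$$\rho\operatorname{tr}\mathbf M_{\mathbf Q}\ge\gamma(V)\ge E_0(\rho)\ge\theta'\rho(C-\theta'L^2/w_3^2).$$
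A small fixed $\theta'$ gives $\operatorname{tr}\mathbf M_{\mathbf Q}\ge c_2$.

The function $Y(v)=\int V(\sqrt v\,u)\gamma(du)$ is concave, and
$$Y'(1)\ge\rho\,\gamma\Big(\frac{\operatorname{tr}\mathbf H_{\mathbf Q}}{2+\operatorname{tr}\mathbf H_{\mathbf Q}}\Big)\ge c_3\rho.$$
The last step uses the compactness of $\{\mathbf Q\in\mathcal Q:\operatorname{tr}\mathbf M_{\mathbf Q}\ge c_2\}$. Hence $Y(v)\le\gamma(V)-c_3\rho(1-v)$ for $0\le v\le1$.

Put $k=\rho\min\{w_3^2/8,\ c_3/(2d)\}$. By (1), $k\|\Sigma_n\|\le1/2$. Let $\mathbb P'$ be the centered complex Gaussian law with covariance $(\Sigma_n-k\Sigma_n^2)\otimes\mathbf I_d$. Since $-x-\log(1-x)\le x^2$ on $[0,1/2]$, its relative entropy satisfies $D(\mathbb P'\|\mathbb P)\le dk^2\operatorname{tr}\Sigma_n^2$. Jensen's inequality under $\mathbb P'$ gives
$$-\log\mathbb Ee^{-\sum_iV(U_i)}\le D(\mathbb P'\|\mathbb P)+\sum_iY\big(1-k(\Sigma_n^2)_{ii}\big)\le n\gamma(V)-\tfrac12c_3\rho k\operatorname{tr}\Sigma_n^2.$$
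Because $\operatorname{tr}\Sigma_n^2/n\to(1+\alpha)/\delta$, we conclude that $\Lambda(V)\le\gamma(V)-c_4\rho^2/\delta$.

Finally, $J\ge0$ means $\mu(V)\le\Lambda(V)$. For $\tau>0$, inequalities (5) and (4) give
$$J\ge\Lambda(\tau V)-\tau\Lambda(V)\ge(\tau c_4-\tau^2L^2)\rho^2/\delta.$$
The choice $\tau=c_4/(2L^2)$ completes the proof of Lemma 3. ∎

## V. Proof of Theorem 2

Inequality (8) follows from $E^-\ge E_G$, from (16), and from Lemma 3, part 1.

For (9), consider any sequences $\delta\to0$, $s_\delta\to s$ and $\mathbf Q_\delta\to\mathbf Q$, and put $V=V_{\delta s_\delta,\mathbf Q_\delta}$. We claim that
$$\Lambda(V)/\delta\to\lambda(s,\mathbf Q). \tag{20}$$
Let $r=e^{-\Lambda(V)}$. Since $\Lambda(V)\le\gamma(V)=O(\delta)$, we may replace $\Lambda(V)$ by $1-r$. The Rayleigh quotient for $S_V$ gives
$$1-r=\min_g\frac{\sum_k(1-a^k)\|\Pi_kg\|^2+\gamma((e^V-1)g^2)}{\gamma(e^Vg^2)}.$$
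We use the following facts:

- $(1-a^k)/\delta\le k$ and $(1-a^k)/\delta\to k/2$.
- $(e^V-1)/\delta\to sf_{\mathbf Q}$ locally uniformly.
- $\sum_kk\|\Pi_k\varphi\|^2=\frac12\gamma(\|\nabla\varphi\|^2)$.

Inserting a fixed $\varphi\in C_c^\infty$ shows that $\limsup(1-r)/\delta\le\lambda(s,\mathbf Q)$.

Conversely, take minimizers $g$ with $\gamma(e^Vg^2)=1$. They satisfy $r\le\|g\|^2\le1$ and
$$\sum_{k\ge j}\|\Pi_kg\|^2\le\frac{1-r}{1-a^j},$$
where the right side has limit superior $O(1/j)$. Each $\Pi_k$ has finite rank. Hence every subsequence has a further subsequence that converges, in $L^2(\gamma)$ and almost everywhere, to a unit vector $\varphi$. Along it, Fatou's lemma gives
$$\liminf\frac{1-r}\delta\ge\tfrac14\gamma(\|\nabla\varphi\|^2)+s\gamma(f_{\mathbf Q}\varphi^2)\ge\lambda(s,\mathbf Q).$$
The last step follows by cutting off and mollifying $\varphi$. This proves (20).

By (17), any $\rho$ attaining $E_G(R)$ satisfies $\rho/\delta\le4\kappa^2/R^2$. The maximizing pairs $(\rho/\delta,\mathbf Q)$ thus stay in a compact set, and (20) shows that $E_G(R)/\delta$ converges to the supremum in (9). The limit is positive by (7) and finite by (17). Now apply (6). ∎

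## VI. Proof of Theorem 3

### A. Comparison with Independent Blocks

Let $0<\eta<1$ and $p=1/\eta$. For two laws $\mathsf P,\mathsf P'$ and any function $0\le F\le1$, Hölder's inequality shows that
$$\int\Big(\frac{d\mathsf P'}{d\mathsf P}\Big)^pd\mathsf P\le e^n\quad\Longrightarrow\quad\mathsf P'(F)\le e^{\eta n}\,\mathsf P(F)^{1-\eta}. \tag{21}$$

Let $\mathcal I\subset\{1,\dots,n\}$ consist of $N=\lfloor n/(m+\Delta)\rfloor$ blocks of length $m$, separated by gaps of length $\Delta$. Let $\mathbb P^\circ$ be the law of $(U_i)_{i\in\mathcal I}$ under which the blocks keep their marginals but are independent.

The two temporal covariance matrices both satisfy (1), and they differ in norm by at most $2a^{\Delta+1}/(1-a)$. Their relative eigenvalues $x_j$ therefore tend to 1 as $\Delta\to\infty$, uniformly in $m$ and $N$. The integral in (21) equals
$$\prod_j\big[x_j^p(1-p+p/x_j)\big]^{-d}.$$
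We can thus fix $\Delta$, independently of $m$ and $n$, so that (21) applies in both directions between $\mathbb P^\circ$ and the true law of $(U_i)_{i\in\mathcal I}$.

### B. Direct Proof

By Jensen's inequality, $\Phi_\rho\le1$. Use independent inputs from $\mathcal B_m$ on the blocks, and zeros elsewhere. Then (21) gives
$$E_{0,n}(\rho)\ge(1-\eta)NE_{0,m}(\rho)-\eta n.$$
Divide by $n$ and take the limit inferior in $n$. Then take the limit superior in $m$, and let $\eta\downarrow0$. This shows that $\bar E_0(\rho)$ exists. Inequality (10) now gives
$$E^-(R)\ge\sup_{0\le\rho\le1}[\bar E_0(\rho)-\rho R]. \tag{22}$$

Writing $\mathbb E\Phi_\rho$ as an expectation under the zero input and applying Jensen's inequality also gives $\bar E_0(\rho)\le P\gamma(\|\mathbf G\|^2)$. Hence the function
$$E_{\rm sp}(R)=\sup_{\rho\ge0}[\bar E_0(\rho)-\rho R]$$
is finite, convex and continuous on $(0,\infty)$.

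### C. Converse Proof

We show that $E^+(R)\le E_{\rm sp}(R)$. Let $0<E<E^+(R)$ and $0<\eta<\min\{1,R/4\}$. Along a subsequence of block-lengths, there are codes of size at least $e^{nR}$ with maximum error probability at most $e^{-nE}$.

*1) Reduction to a memoryless channel:* Apply Lemma 5. Then round all real coordinates towards zero on a fixed grid, so that each symbol moves by at most $\epsilon$. For the output laws of a codeword $t^n$ and its rounded version $t'^n$, the integral in (21) is
$$\mathbb Ee^{p(p-1)\sum_i\|\mathbf G(U_i)(t_i-t_i')\|^2}\le(1-4p^2\epsilon^2\|\mathbf A\|^2/\delta)^{-nd}\le e^n$$
for small $\epsilon$. The symbols now lie in a fixed finite set $\mathcal A$.

Choose $m$ with $(\Delta\log|\mathcal A|+\log2)/(m+\Delta)<\eta$. Keep a largest subcode whose codewords agree outside $\mathcal I$ and whose $N$ blocks have a common type $\pi_n$ on $\mathcal X=\mathcal A^m$. Its size is at least $e^{n(R-2\eta)}$ for large $n$.

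Given the observations on $\mathcal I$, the other observations do not depend on the message, so a randomized decoder can simulate them. We apply (21) once for the rounding and once for the gains. This produces a code for the memoryless block channel $W(y|x)$, with $x\in\mathcal X$ and $y=(u^m,z^m)$. Its maximum error probability is at most $e^{-nE'}$, where
$$E'=(1-\eta)^2E-2\eta.$$
Passing to a further subsequence, we may assume that $\pi_n\to\pi$.

*2) Sphere packing:* The rest adapts the classical constant-composition argument [9], [10]. Put $R'=(m+\Delta)(R-4\eta)$. Let $v$ be any channel with mutual information $I(\pi,v)\le R'$ and conditional relative entropy $D(v\|W|\pi)<\infty$. Set $v=W$ on letters outside the support of $\pi$.

Apply Lemma 6 with product test channel $v$ and product reference law
$$q=\tfrac12\sum_x\pi(x)v(\cdot|x)+\tfrac1{2|\mathcal X|}\sum_xW(\cdot|x).$$
Only $o(N)$ blocks lie outside the support of $\pi$, and each of them has $\log(v/q)\le\log(2|\mathcal X|)$. By the law of large numbers, the two probabilities in Lemma 6 tend to zero for $I=n(R-3\eta)$ and $D=N[D(v\|W|\pi)+\epsilon']$, for any $\epsilon'>0$. Consequently,
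$$(m+\Delta)E'\le\Psi(R'):=\inf\{D(v\|W|\pi):I(\pi,v)\le R'\}.$$
The function $\Psi$ is finite, convex and nonincreasing on $[0,\infty)$. If $-\rho$ is a subgradient at $R'$, then $\rho\ge0$ and
$$\Psi(R')+\rho R'\le D(v\|W|\pi)+\rho I(\pi,v)\quad\text{for every }v. \tag{23}$$

For real functions $\tau$ on the support of $\pi$ with $\pi(\tau)=0$, put
$$\zeta(y)=\sum_x\pi(x)e^{\tau(x)}W(y|x)^b,\qquad \mathcal Z=\int\zeta(y)^{1+\rho}dy.$$
Since $\mathcal Z\ge(\pi(x)e^{\tau(x)})^{1+\rho}$ for each $x$, some $\tau$ minimizes $\mathcal Z$. Fix this $\tau$. The Lagrange condition says that
$$v(y|x)=e^{\tau(x)}W(y|x)^b\zeta(y)^\rho/\mathcal Z$$
is a channel. Its output density under $\pi$ is $\zeta^{1+\rho}/\mathcal Z$. Substitution shows that the right side of (23) equals $-\log\mathcal Z$ for this $v$. Thus
$$(m+\Delta)E'\le-\log\mathcal Z-\rho R'. \tag{24}$$

*3) Return to the original channel:* Take the uniform input law on the type class of $\pi_n$, with zeros outside $\mathcal I$. It is supported on $\mathcal B_n$. Extend $\tau$ by zero. Since $\pi_n(\tau)\to0$, each sequence has probability at most $e^{o(N)}\prod_j\pi_n(x_j)e^{\tau(x_j)}$. Hence $\mathbb E^\circ\Phi_\rho\le e^{o(N)}\mathcal Z^N$, and (21) gives
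$$\bar E_0(\rho)\ge(1-\eta)\frac{-\log\mathcal Z}{m+\Delta}-\eta.$$
Combining this with (24) yields
$$(1-\eta)E'\le\eta+E_{\rm sp}\big((1-\eta)(R-4\eta)\big).$$
Letting $\eta\downarrow0$ and then $E\uparrow E^+(R)$ proves $E^+(R)\le E_{\rm sp}(R)$.

*4) Where the bounds agree:* By Hölder's inequality, $-\log\mathbb E\Phi_\rho$ is concave in $\rho$. It vanishes at $\rho=0$, so $\bar E_0(\rho)\le\rho R_0$ for $\rho\ge1$. For $R\ge R_0$, the values $\rho>1$ therefore do not increase the supremum defining $E_{\rm sp}(R)$, and this supremum equals the right side of (22).

It remains to bound $R_0$. By (22) and (6),
$$R_0-R\le cE_G(R)\qquad(0<R<C). \tag{25}$$
Letting $R\downarrow0$ and using (17) gives $R_0\le c\sqrt\delta$.

If $\rho$ attains $E_G(R)$, then Lemma 3, part 3, and (14) give $\sqrt\delta\rho^2\le cE_G(R)$. Also, $E_G(R)\le\rho(C-R)$ because $E_0(\rho)\le\rho C$. Hence $E_G(R)\le c(C-R)^2/\sqrt\delta$. If $R_0\ge C$, this contradicts (25) as $R\uparrow C$. The proof of Theorem 3 is complete. ∎

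## VII. Conclusion

We have refined the capacity theorem for first-order MIMO Gauss-Markov Rayleigh fading channels with CSIR into a statement about the optimal error exponent. For fixed antenna numbers, spatial covariance and SNR, a single-letter formula gives this exponent at all rates below capacity, with relative error $O(\sqrt{1-\alpha})$. For each fixed $\alpha$, a multi-letter formula gives it exactly on $[R_0,C)$. Two questions remain open: the exact exponent at all low rates for fixed $\alpha$, and whether the relative error can be controlled when the SNR grows with the memory.

## Appendix

### A. Auxiliary Lemmas

**Lemma 4.** *Fix $\alpha$. The map $(\rho,\mathbf Q)\mapsto\Lambda(V_{\rho,\mathbf Q})$ is continuous on $[0,1]\times\mathcal Q$. Along a line segment in this set, with potentials $V_\tau$ and associated laws $\mu_\tau$, its right derivative at $\tau=0$ is $\mu_0(\partial_\tau V_\tau|_{\tau=0})$.*

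*Proof.* By dominated convergence, $S_V$ depends continuously on $(\rho,\mathbf Q)$ in Hilbert-Schmidt norm. So its simple top eigenvalue is continuous, and $\psi$ is continuous in $L^2(\gamma)$.

Put $q_\tau=(V_\tau-V_0)/\tau$. Applying (5) in both directions gives
$$\mu_\tau(q_\tau)\le\frac{\Lambda(V_\tau)-\Lambda(V_0)}\tau\le\mu_0(q_\tau).$$
We have $|q_\tau|\le c\chi$, and $\mu_\tau(\chi^2)$ is bounded in $\tau$ by Lemma 1. The two outer terms therefore differ by at most $\|\psi_\tau-\psi_0\|\,\|q_\tau(\psi_\tau+\psi_0)\|\to0$. Dominated convergence gives the limit of $\mu_0(q_\tau)$. ∎

**Lemma 5.** *For each $\eta>0$ there is $B<\infty$ with the following property. Every code of length $n$ and size $M$ yields a code of size at least $Me^{-n\eta}$, with no larger maximum error probability, in which all real coordinates have modulus at most $B$.*

*Proof.* Write a codeword, viewed in $\mathbb R^{2nN_T}$, as $Bk+t'$. Here the integer vector $k$ is obtained by dividing by $B$ and rounding towards zero. Each coordinate of $t'$ is bounded in modulus both by $B$ and by the original coordinate, so $t'\in\mathcal B_n$.

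Since $\|k\|^2\le nP/B^2$, the number of possible vectors $k$ is at most
$$e^{nP/B}\Big(\sum_{j\in\mathbb Z}e^{-Bj^2}\Big)^{2nN_T}.$$
This is at most $e^{n\eta}$ for large $B$. Keep the codewords with the most frequent $k$, and transmit their remainders $t'$. The receiver adds $\mathbf G(U_i)(Bk)_i$ to the $i$th output and applies the original decoder. ∎

**Lemma 6.** *Let $\mathsf P_1,\dots,\mathsf P_M$ be the output laws of $M$ messages, and let $e_{\max}$ be the maximum error probability of a possibly randomized decoder. Let $\mathsf P_*$ and $\tilde{\mathsf P}_j$ be laws with $\tilde{\mathsf P}_j\ll\mathsf P_j$ and $\tilde{\mathsf P}_j\ll\mathsf P_*$. For all real $I,D$, some $j$ satisfies*
$$e^De_{\max}\ge1-\frac{e^I}M-\tilde{\mathsf P}_j\Big[\log\frac{d\tilde{\mathsf P}_j}{d\mathsf P_*}>I\Big]-\tilde{\mathsf P}_j\Big[\log\frac{d\tilde{\mathsf P}_j}{d\mathsf P_j}>D\Big].$$

*Proof.* This is the standard change of measure. Some $j$ is decoded with $\mathsf P_*$-probability at most $1/M$. Consider the set on which neither log-likelihood ratio exceeds its threshold. On this set, decoding $j$ has $\tilde{\mathsf P}_j$-probability at most $e^I/M$, and not decoding $j$ has $\tilde{\mathsf P}_j$-probability at most $e^De_{\max}$. ∎

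The last lemma is the classical low-rate converse for the infinite-bandwidth Gaussian channel (compare [5, Sec. 8.2]). We prove the dimension-free form needed here by the splitting method of [8].

**Lemma 7.** *Let $0<R<S/4$. Consider $M\ge e^{nR}/2$ vectors of squared norm at most $nS$, in any finite complex dimension, observed in $\mathcal N_{\mathbb C}(0,\mathbf I)$ noise. Every decoder has average error probability at least $e^{-n(S/2-R+o(1))}$, where $o(1)$ depends only on $n,R,S$.*

*Proof.* Put $\theta=4R/S$. Give the decoder $Y_1=\sqrt\theta\,x+\xi'$ and $Y_2=\sqrt{1-\theta}\,x+\xi''$, with independent standard noises. It can recover an original observation as $\sqrt\theta\,Y_1+\sqrt{1-\theta}\,Y_2$. Let $\mathrm Q$ be the standard normal tail function, and put
$$p_n=\mathrm Q\big(\sqrt{(1-\theta)(n+1)S}\big)=e^{-n(S/2-2R+o(1))}.$$

For each $y_1$, list the messages whose error probability given $Y_1=y_1$ is less than $p_n$. Averaging over pairs shows that, among any $n+1$ of the vectors, two are at squared distance at most $2(n+1)S$. The conditional error probabilities of these two messages sum to at least $2p_n$. So the list has at most $n$ members.

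It follows that, when $Y_1$ is pure noise, at least half of the messages are listed with probability at most $2n/M\le4ne^{-nR}$. Suppose one of these messages is sent. By the Neyman-Pearson lemma, it is missing from the list with probability at least
$$\mathrm Q\big(\sqrt{2\theta nS}-\mathrm Q^{-1}(4ne^{-nR})\big)=\mathrm Q\big(\sqrt{2nR}\,(1+o(1))\big)=e^{-n(R+o(1))}.$$
Multiplying by $p_n/2$ proves the lemma. ∎

## References

[1] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "A single-letter capacity formula for MIMO Gauss-Markov Rayleigh fading channels," arXiv preprint, July 2022.

[2] E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, pp. 585–595, 1999.

[3] Y. Polyanskiy and S. Verdú, "Scalar coherent fading channel: Dispersion analysis," in *Proc. IEEE ISIT*, 2011, pp. 2959–2963.

[4] A. Collins and Y. Polyanskiy, "Coherent multiple-antenna block-fading channels at finite blocklength," arXiv:1704.06962.

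[5] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[6] W. K. M. Ahmed and P. J. McLane, "Achievable performance over fading channels with antenna diversity," in *Proc. IEEE WCNC*, 1999.

[7] H. Shin and M. Z. Win, "Gallager's exponent for MIMO channels: A reliability-rate tradeoff," *IEEE Trans. Commun.*, vol. 57, no. 4, 2009.

[8] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inf. Control*, vol. 10, 1967.

[9] E. A. Haroutunian, "Estimates of the error exponent for the semicontinuous memoryless channel," *Probl. Peredachi Inf.*, vol. 4, no. 4, 1968.

[10] B. Nakiboğlu, "The sphere packing bound for memoryless channels," arXiv:1804.06372.

[11] X. Wu and R. Srikant, "MIMO channels in the low-SNR regime: Communication rate, error exponent, and signal peakiness," *IEEE Trans. Inf. Theory*, vol. 53, no. 4, 2007.

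[12] A. Karadimitrakis, A. L. Moustakas and R. Couillet, "Gallager bound for MIMO channels: Large-N asymptotics," arXiv:1711.08632.

[13] H. Xu and H. Zhao, "Coding length and optimal power allocation in correlated block fading," arXiv:2611.27694, 2026.

[14] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, pp. 1–47, 1975.

[15] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, 1978.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.
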